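# SP-DLADMM: Schatten-Penalized Alternating Minimization Avoids Vanishing Gradients in Bias-Free Tanh Networks of Non-Increasing Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** ADMM-type training methods treat layer outputs as auxiliary variables and are widely said to avoid vanishing gradients. Convergence to a stationary point does not show this, because a network whose gradient has vanished can already be nearly stationary. We prove such a guarantee for the quadratic-penalty formulation. It applies to bias-free networks with tanh-like activations, a smooth loss, a polynomially large penalty parameter, and a Schatten regularizer whose exponent is at least a constant multiple of the depth $L$.

From any initialization with polynomially bounded objective, including zero, a perturbed alternating method reaches an approximate second-order stationary point in polynomially many sweeps. For non-increasing widths, the backpropagated gradient at every such point is at least inverse polynomial in every layer, unless the output gradient is itself small. For hidden widths above the sample size and a logarithmically larger exponent, the bound improves to order $L^{-1/2}$. This extends to sufficiently wide recurrent networks that read their input once. For non-increasing widths, a convex loss, a nearly linear activation and a large exponent, these points are nearly globally optimal.

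Gradient descent without auxiliary variables needs exponentially many steps from contractive initial weights, and the linear order of the exponent is necessary. Our polynomials have large degree, and ReLU is not covered.

## 1. Introduction

Backpropagation multiplies the error signal by one Jacobian per layer. When the layers contract, the signal decays exponentially with depth and training stalls [2]. This is a main motivation for methods that introduce layer outputs as separate variables and update them alternately with the weights [3–7]. The AA-DLADMM method of Ebrahimi, Batista and Deghat [1] starts from this motivation and adds Anderson acceleration to the sweeps.

Two obstacles stand between the motivation and a theorem. *(i) Stationarity says too little.* A fast rate of convergence does not exclude convergence to a network in which no signal reaches the lower layers. *(ii) The same Jacobians reappear.* At a stationary point of the penalized objective, the scaled layer residuals satisfy the backpropagation recursion. Auxiliary variables can therefore help only if they drive the weights out of the contractive region. For a polynomial-time guarantee, they must do so with a force that is not exponentially small in the depth.

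We show that they do, provided weight decay is replaced by a Schatten penalty of high exponent. This penalty only shrinks weights, so the growth comes entirely from the auxiliary variables. We call the method SP-DLADMM, for Schatten-penalized deep learning ADMM. All results concern bias-free networks, smooth losses, tanh-like activations and a polynomially large penalty parameter.

- For non-increasing widths and an exponent $p\ge17L$, we prove that gradients do not vanish at any approximate second-order stationary point with bounded objective (Theorem 1). The data may be arbitrary, and width one is allowed.
- For sufficiently wide networks, including recurrent ones with a single input step, and $p\ge 17L\ln\rho$, we obtain an explicit lower bound of order $L^{-1/2}$ (Theorem 2).
- For non-increasing widths, convex losses, nearly linear activations and large $p$, these points are nearly global minimizers (Theorem 3).
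- SP-DLADMM finds such a point in polynomially many sweeps from any start with bounded objective (Theorem 4).
- Both ingredients are needed. Gradient descent with the same regularizer takes exponential time from contractive weights, and Theorem 1 fails for $p\le(L-1)/5$ (Propositions 1 and 2).

Section 2 reviews related work, and Section 3 presents the algorithm. Section 4 states the guarantees, Section 5 gives the negative results, and Section 6 concludes. The appendices contain all proofs.

## 2. Related Work

**Gradient-based algorithms:** Shamir [8] proved that gradient descent can take time exponential in the depth, even on scalar linear networks. Standard remedies impose signal preservation, through orthogonal initialization [9] or a regularizer designed for that purpose [10]. Here it follows from second-order stationarity.

**Alternating minimization:** Auxiliary-variable training was developed in [3, 4], with convergence to stationary points studied in [1, 5–7]. Akiyama [11] proved global convergence of the penalized objective for strictly increasing activations and linearly independent inputs. That result clips the initial singular values to $[3/4,5/4]$ and uses hidden-weight steps that are exponentially small in $L$. It does not address recovery from a vanished signal.

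**Predictive coding:** Predictive coding minimizes the same kind of quadratic penalty; see [12] for the connection with Lagrange multipliers and backpropagation. The closest work to ours is by Innocenti, Achour, Singh and Buckley [13]. For linear networks, they showed that the origin and other rank-zero saddles become strict after minimizing over the activations. They argued that this gives robustness to vanishing gradients. Lemma 3 exploits the same source of negative curvature. To our knowledge, no earlier result gives a margin polynomial in the depth over a whole sublevel set, for linear or tanh networks.

**Anderson acceleration:** Anderson's method extrapolates from recent iterates [14]. Local rates for nonsmooth splitting methods appear in [15]. We use the objective-decrease safeguard of [16], which makes extrapolation compatible with our guarantees. We claim no speed-up from it.

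**Proof techniques:** Lemma 2 is a perturbed form of the layer-balance identities of [17]. Testing an unused direction is familiar from low-rank factorization [18]. The role of the ratio $p/L$ parallels factorized Schatten norms [19]. Theorem 4 adapts the "improve or localize" argument of [20]; see also [21].

## 3. The SP-DLADMM Algorithm

Table 1 lists the notation. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\odot$ for the entrywise product.

**Table 1. Notation.**

| Notation | Description |
|---|---|
| $L,\ N,\ n_l$ | Depth ($L\ge2$), sample size, width of layer $l$ |
| $X\in\mathbb R^{n_0\times N}$ | Input matrix |
| $W_l\in\mathbb R^{n_l\times n_{l-1}}$ | Weight matrix |
| $h,\ R$ | Activation and loss; the labels are part of $R$ |
| $\hat z_l,\ \Gamma_l$ | Feed-forward pre-activation and backpropagated gradient |
| $z_l,\ a_l$ | Auxiliary pre-activation and $a_l=h(z_l)$, with $a_0=X$ |
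| $\lambda,\ p,\ \rho$ | Regularization weight, integer exponent, penalty parameter |

### 3.1. Problem formulation

The regularizers are
$$\Omega_1(W_1)=\frac\lambda2\|W_1\|^2,\qquad \Omega_l(W_l)=\frac{\lambda}{2p}\operatorname{tr}\big[(W_l^\top W_l)^p\big]\quad(l\ge2).$$
They are convex, and $p=1$ is ordinary weight decay.

**Problem 1.**
$$\min_W\ J(W)=R(\hat z_L)+\sum_{l=1}^L\Omega_l(W_l),\qquad \hat z_1=W_1X,\quad \hat z_l=W_lh(\hat z_{l-1}).$$

The gradient of the loss with respect to $\hat z_l$ is given by
$$\Gamma_L=\nabla R(\hat z_L),\qquad \Gamma_l=h'(\hat z_l)\odot(W_{l+1}^\top\Gamma_{l+1}).$$
Gradients vanish when some $\Gamma_l$ is negligible although $\Gamma_L$ is not.

**Problem 2.**
$$\min_{W,z}\ \mathcal F(W,z)=R(z_L)+\sum_{l=1}^L\Omega_l(W_l)+\frac\rho2\sum_{l=1}^L\|e_l\|^2,\qquad e_l=z_l-W_la_{l-1}.$$

This is Problem 3 of [1] with zero activation tolerance and no intercepts. As in [1], there is no dual update.

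Where explicitly stated, some of $W_2,\dots,W_L$ may be shared. A shared matrix is one variable and is regularized once. Sharing the hidden matrices gives a recurrent network that reads its input at the first step.

### 3.2. Algorithm updates

Put
$$\Lambda_l=\rho e_l,\qquad m_l=\|\Lambda_l\|,\qquad g_l=W_{l+1}^\top\Lambda_{l+1}.$$

**1. Update $W_l$.** Set $W_l\leftarrow W_l-\eta\nabla_{W_l}\mathcal F$, where
$$\nabla_{W_1}\mathcal F=\lambda W_1-\Lambda_1X^\top,\qquad \nabla_{W_l}\mathcal F=\lambda W_l(W_l^\top W_l)^{p-1}-\Lambda_la_{l-1}^\top\quad(l\ge2).\tag{1}$$
For a shared matrix, the last term is summed over the layers that use it.

**2. Update $z_l$.** Set $z_l\leftarrow z_l-\eta\nabla_{z_l}\mathcal F$, where
$$\nabla_{z_l}\mathcal F=\Lambda_l-h'(z_l)\odot g_l\quad(l<L),\qquad \nabla_{z_L}\mathcal F=\Lambda_L+\nabla R(z_L).\tag{2}$$

A *sweep* $G$ updates each block once, in the order $W_1,z_1,W_2,z_2,\dots$. As in [1, 5], each update minimizes a quadratic model and needs no matrix inversion.

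### 3.3. Anderson acceleration and perturbation

Let $D$ be the total number of variables, and let $\omega_1,\dots,\omega_D$ be any orthonormal basis of $\mathbb R^D$. Set $\omega_0=0$ and
$$\delta=\rho^{-5},\qquad \eta=\delta^{10},\qquad T=\lceil\delta^{-12}\rceil.$$
These values are chosen to keep the proof short and are not practical recommendations.

> **Algorithm 1: SP-DLADMM**
>
> 1. Given initial weights $W$, set $x=(W,\hat z(W))$.
> 2. Optionally form an Anderson extrapolation $x^{AA}$ from stored sweeps. If $\mathcal F(x^{AA})\le\mathcal F(x)$, set $x\leftarrow x^{AA}$.
> 3. For $i=0,\dots,D$, start from $y=x+\delta^{10}\omega_i$ and apply $y\leftarrow G(y)$ up to $T$ times. As soon as a sweep gives $\mathcal F(y)\le\mathcal F(x)-\delta^{51}$, set $x\leftarrow y$ and go to line 2.
> 4. If all trials fail, return $x$.

## 4. Convergence Analysis

**Assumption 1.** The activation $h\in C^3(\mathbb R)$ satisfies $h(0)=0$, $h'(0)=1$, $|h'|\le1$ and $|h'''|\le\kappa$, where $0\le\kappa\le2$. Also $\|X\|_2\le1$ and $0<\lambda\le1$. A number $K\ge2$ bounds $L$, $N$, $1/\lambda$ and all widths. The loss $R$ is nonnegative, and $\nabla R$ and $\nabla^2R$ are $K$-Lipschitz.

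This covers tanh, arctan, sine and the identity, with squared or cross-entropy loss. Since $h'$ is maximal at $0$, we have $h''(0)=0$. Hence
$$|h''(t)|\le\kappa|t|,\qquad |1-h'(t)|\le\kappa t^2/2,\qquad |h(t)-t|\le\kappa|t|^3/6.\tag{3}$$

**Assumption 2.** We have $17L\le p\le\rho$ and $\rho\ge K^{C_0}$, where $C_0$ is a sufficiently large absolute constant.

Both assumptions hold throughout this section. We call $x=(W,z)$ a *second-order point* if
$$\mathcal F(x)\le K,\qquad \|\nabla\mathcal F(x)\|\le\delta,\qquad \nabla^2\mathcal F(x)\succeq-\delta I.$$
We write $A\lesssim B$ if $A\le K^CB$ for an absolute constant $C$, and $O(B)$ for a quantity of norm $\lesssim B$. **The constant $C$ never depends on $L$, $p$, $\rho$ or $C_0$.** Layer $l$ is *quiet* if $\kappa\|z_l\|^2\le1$. In that case $h'(z_l)\ge1/2$ entrywise.

**Lemma 1.** *At a second-order point, with sharing allowed, the following hold.*

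*(a) For $j\le l\le L$, we have $m_j+\|z_j\|+\|W_1\|\lesssim m_l+\delta\lesssim1$.*

*(b) For $j\le l<L$, we have $\|g_j-\Lambda_j\|+\|a_j-z_j\|\lesssim\kappa m_l^3+\delta$. If layer $l$ is not quiet, then $\kappa m_l^3+\delta\gtrsim1$.*

*(c) For every $l$, we have $\|z_l-\hat z_l\|+\|\Lambda_l+\Gamma_l\|+\|\nabla J(W)\|\lesssim1/\rho$.*

Thus a weak signal at one layer forces weak activity in all layers below it. Those layers operate where $h$ is almost linear.

**Lemma 2.** *At a second-order point without sharing, let $1\le l<L$, and let $v$ be a unit vector with $W_{l+1}^\top W_{l+1}v=\sigma^2v$. Then*
$$\|a_l^\top v\|^2\lesssim\sigma^{2p}+\rho\kappa^2m_l^6+\delta.$$

When the signal is weak, a direction that the next layer contracts is therefore almost unused.

**Lemma 3.** *At a second-order point, with sharing allowed, let layer $l<L$ be quiet and put $V=W_{l+1}$. For all unit vectors $u,v$,*
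$$\|\Lambda_{l+1}^\top u\|^2\lesssim\rho^2\Big(u^\top(VV^\top)^{p-1}u+v^\top(V^\top V)^{p-1}v+\sum_j\|a_j^\top v\|^2+\delta\Big).$$
*The sum runs over the indices $j$ for which layer $j+1$ uses the variable $V$.*

An unused direction and a blocked signal together produce negative curvature. This leads to the main result.

**Theorem 1 (No vanishing gradients).** *Suppose that Assumptions 1 and 2 hold, the weights are unshared, and $n_1\ge\dots\ge n_L$. At every second-order point, $\|\nabla J(W)\|\le\rho^{-1/2}$, and*
$$\text{either}\qquad\|\Gamma_L\|\le\rho^{-3/4}\qquad\text{or}\qquad\min_{1\le l\le L}\|\Gamma_l\|\ge\rho^{-1}.$$

The conclusion concerns the actual feed-forward network, and $\rho$ may be a fixed power of $K$. Equivalently, wherever backpropagation loses a non-negligible output gradient on $\{\mathcal F\le K\}$, the function $\mathcal F$ has a gradient or a negative curvature larger than $\rho^{-5}$.

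**Theorem 2 (Wide and recurrent networks).** *Suppose that Assumptions 1 and 2 hold and $p\ge17L\ln\rho$. Allow sharing, and suppose that each matrix among $W_2,\dots,W_L$ that is used in $k$ layers has more than $kN$ columns. At every second-order point and for every $l$,*
$$\frac13\min\Big\{\|\Gamma_L\|,\ \frac{\lambda}{\sqrt{\kappa L}}\Big\}-\rho^{-1/2}\ \le\ \|\Gamma_l\|\ \le\ 1.07\,\|\Gamma_L\|.$$
*For $\kappa=0$, the second entry of the minimum is $+\infty$.*

Without sharing, the width condition says that all hidden widths exceed $N$. They need not be monotone.

**Theorem 3 (Global optimality).** *In the setting of Theorem 1, suppose also that $R$ is convex and $\kappa\le\rho^{-3}$. Let $M^*$ minimize $\Phi(M)=R(MX)+\frac\lambda2\|M\|^2$, and let $f_W$ be the function computed by the network. At every second-order point,*
$$J(W)-\inf J\lesssim\frac{\ln\rho}{p},\qquad \sup_{\|u\|\le1}\|f_W(u)-M^*u\|\lesssim\frac{\ln\rho}{p}.$$

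Accuracy $\varepsilon$ is obtained with $p=\rho$ polynomial in $K/\varepsilon$. The theorem covers linear networks. It also covers tanh networks whose input is divided, and whose output is multiplied, by $s\ge\sqrt{2\rho^3}$, since these correspond to $h(t)=s\tanh(t/s)$. We do not claim global optimality for unscaled tanh.

**Theorem 4 (Polynomial number of sweeps).** *Suppose that Assumptions 1 and 2 hold, with sharing allowed. From any weights with $J(W)\le K$, Algorithm 1 in exact arithmetic returns a second-order point after at most $\delta^{-66}$ sweeps.*

After enlarging $K$ polynomially in $K$ and $R(0)$, the condition $J(W)\le K$ holds whenever all $\|W_l\|_2\le1$. In particular, the algorithm may start from $W=0$.

## 5. Comparison with Other Optimizers

The comparisons in this section are analytic. We report no numerical experiments.

### 5.1. Gradient descent

The following elementary bound, in the spirit of [8], shows that the regularizer alone does not help.

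**Proposition 1.** *Let Assumption 1 hold and $p\ge L$. Suppose that $J(W^0)\le K$ and $\|W_l^0\|_2\le1/2$ for $l\ge2$. Gradient descent on $J$ from $W^0$, with step sizes at most $1$, satisfies*
$$\|\Gamma_1\|\le(3/4)^{L-1}\|\Gamma_L\|,\qquad\|\hat z_L\|\lesssim(3/4)^L$$
*during its first $K^{-C}(4/3)^L$ steps. If also $W_1^0=0$, no point within distance $1/4$ of $W^0$ lowers $J$ by more than $K^C(3/4)^L$.*

When $K$ is polynomial in $L$, Theorems 1 and 4 and Proposition 1 give an exponential separation from the same initial weights.

### 5.2. Choice of the exponent $p$

Auxiliary variables alone do not suffice either.

**Proposition 2.** *Let Assumption 1 hold with $N=1$, all widths equal to $1$, $X=1$ and $R(z)=(z-1)^2/2$. If $1\le p\le(L-1)/5$ and $\rho>K^8$, then $\mathcal F$ has a local minimizer with*
$$\mathcal F\le\tfrac12,\qquad|\Gamma_L|\ge\tfrac12,\qquad|\Gamma_1|\le\tfrac32\rho^{-(L-1)/(4p)}<\rho^{-1}.$$

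The threshold for Theorem 1 is therefore of exact order $p=\Theta(L)$. With ordinary weight decay, the signal at this local minimizer is exponentially small in $L$.

## 6. Conclusion

For bias-free tanh-like networks of non-increasing or sufficiently large width, a quadratic-penalty method with a high-exponent Schatten regularizer recovers from vanishing gradients in polynomially many sweeps. A weak signal leaves the lower layers almost linear and their contracted directions almost unused. The auxiliary variables turn those directions into negative curvature.

It remains to treat ReLU, biases, and recurrent networks with inputs at every step, and to obtain polynomials of practical degree.

## Appendix A. Proof of Lemma 1

Put $\gamma=(2pK^2)^{1/(2p)}\ge1$. The inequality $\mathcal F\le K$ bounds each regularizer. Since $\gamma$ decreases in $p$ and $p\ge L$,
$$\|W_l\|_2\le\gamma\quad(l\ge2),\qquad \gamma^{2L}\le2LK^2\lesssim1.\tag{4}$$
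Iterating a recursion $\alpha'\le\gamma^2\alpha+\beta$ over the layers therefore costs only a factor $L\gamma^{2L}\lesssim1$. We use this repeatedly.

**(a)** By (2), $m_j\le\gamma m_{j+1}+\delta$, so $m_j\lesssim m_l+\delta$ for $j\le l$. By (1), $\|W_1\|\le(m_1+\delta)/\lambda$. Furthermore,
$$\|z_1\|\le\|W_1\|+m_1/\rho,\qquad \|z_j\|\le\gamma\|z_{j-1}\|+m_j/\rho.$$
This proves the first inequality. A nonnegative function with $K$-Lipschitz gradient satisfies $\|\nabla R\|^2\le2KR$. Hence $m_L\lesssim1$, which gives the second.

**(b)** Put $t=m_l+\delta$. If layer $l$ is quiet, (2) gives $\|g_l\|\le2t$. Otherwise, (a) gives $\kappa t^2\gtrsim1$. Then $t\gtrsim1$ and $\kappa t^3\gtrsim1$, and so $\|g_l\|\lesssim1\lesssim t$. For $j<l$, we have $\|g_j\|\le\gamma m_{j+1}\lesssim t$.

By (2) and (3),
$$\|g_j-\Lambda_j\|\le\delta+\kappa\|z_j\|^2\|g_j\|,\qquad\|a_j-z_j\|\le\kappa\|z_j\|^3.$$
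Both claims follow from $\kappa t^3\lesssim\kappa m_l^3+\delta$.

**(c)** We have $\|z_1-\hat z_1\|=m_1/\rho$ and $\|z_l-\hat z_l\|\le\gamma\|z_{l-1}-\hat z_{l-1}\|+m_l/\rho$. Thus $z_l-\hat z_l=O(1/\rho)$ and $\Lambda_L+\Gamma_L=O(1/\rho)$. For $l<L$,
$$\Lambda_l+\Gamma_l=h'(\hat z_l)\odot\big(W_{l+1}^\top(\Lambda_{l+1}+\Gamma_{l+1})\big)+\big(h'(z_l)-h'(\hat z_l)\big)\odot g_l+O(\delta).$$
The last two terms are $O(1/\rho)$, so $\Lambda_l+\Gamma_l=O(1/\rho)$ for all $l$. Finally, $\nabla J$ is obtained from (1) by replacing $\Lambda_l$ with $-\Gamma_l$ and $z$ with $\hat z$. Hence $\nabla J=O(1/\rho)$. ∎

## Appendix B. Proof of Lemma 2

Put $\xi=\kappa m_l^3+\delta$. Define $v_l=v$ and $v_{j-1}=W_j^\top v_j$ for $2\le j\le l$. By (4), $\|v_j\|\lesssim1$. For $1\le j\le l$, define
$$b_j=\lambda v_j^\top(W_{j+1}^\top W_{j+1})^pv_j,\qquad d_j=c_j+\|\Lambda_j^\top v_j\|^2/\rho,$$
where $c_1=\lambda\|W_1^\top v_1\|^2$ and $c_j=\lambda v_j^\top(W_jW_j^\top)^pv_j$ for $j\ge2$. Then $b_l=\lambda\sigma^{2p}$, and for $j<l$,
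$$b_j=\lambda v_{j+1}^\top(W_{j+1}W_{j+1}^\top)^{p+1}v_{j+1}\le\gamma^2d_{j+1}.\tag{5}$$

Multiply $\nabla_{W_{j+1}}\mathcal F$ by $v_j^\top W_{j+1}^\top$ on the left and by $v_j$ on the right. Multiply $\nabla_{W_j}\mathcal F$ by $v_j^\top$ on the left and by $W_j^\top v_j$ on the right. Using $W_ja_{j-1}=z_j-\Lambda_j/\rho$, we obtain
$$b_j=\langle g_j^\top v_j,a_j^\top v_j\rangle+O(\delta),\qquad d_j=\langle\Lambda_j^\top v_j,z_j^\top v_j\rangle+O(\delta).\tag{6}$$

Let $S=\max_{j\le l}\sqrt{d_j}$. Then $\|\Lambda_j^\top v_j\|\le\sqrt\rho\,S$ and $\|W_1^\top v_1\|\le S/\sqrt\lambda$. Unrolling the layers gives
$$a_j^\top v_j=X^\top W_1^\top v_1+\sum_{i\le j}(\Lambda_i/\rho+a_i-z_i)^\top v_i.$$
By Lemma 1(b),
$$\|a_j^\top v_j\|\lesssim S+\xi.\tag{7}$$
Subtracting the identities in (6) yields
$$\begin{aligned}d_j-b_j&=\langle(\Lambda_j-g_j)^\top v_j,a_j^\top v_j\rangle+\langle\Lambda_j^\top v_j,(z_j-a_j)^\top v_j\rangle+O(\delta)\\&=O(\sqrt\rho\,S\xi+\xi^2+\delta).\end{aligned}$$
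Combine this with (5) and iterate downward from $l$. The result is
$$S^2\lesssim\sigma^{2p}+\sqrt\rho\,S\xi+\xi^2+\delta.$$
Young's inequality absorbs the term linear in $S$, giving $S^2\lesssim\sigma^{2p}+\rho\xi^2+\delta$. Since $\rho\delta^2\le\delta$, (7) with $j=l$ completes the proof. ∎

## Appendix C. Proof of Lemma 3

Let $y=\Lambda_{l+1}^\top u$. We may assume $y\ne0$, and we put $\bar y=y/\|y\|$. For $s\ge0$, consider the direction
$$\Delta V=uv^\top,\qquad\Delta z_l=s\,v\bar y^\top,$$
with all other blocks fixed. Its squared norm is $1+s^2$. We bound the second derivative of $\mathcal F$ along it.

**The regularizer.** Put
$$A=\begin{pmatrix}0&V\\V^\top&0\end{pmatrix},\qquad H=\begin{pmatrix}0&uv^\top\\vu^\top&0\end{pmatrix}.$$
The regularizer of $V$ equals $\frac{\lambda}{4p}\operatorname{tr}A^{2p}$. In an orthonormal eigenbasis of $A$, with eigenvalues $\mu_i$, its second derivative is
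$$\frac\lambda2\sum_{k=0}^{2p-2}\sum_{i,j}\mu_i^k\mu_j^{2p-2-k}H_{ij}^2\ \le\ p\operatorname{tr}(A^{2p-2}H^2).$$
The inequality uses weighted AM–GM and the symmetry of $H$. The last trace equals $u^\top(VV^\top)^{p-1}u+v^\top(V^\top V)^{p-1}v$.

**The penalty.** With dots denoting derivatives along the direction, its second derivative is $\sum_i\big(\rho\|\dot e_i\|^2+\langle\Lambda_i,\ddot e_i\rangle\big)$. We have
$$\sum_i\|\dot e_i\|^2\lesssim s^2+\sum_j\|a_j^\top v\|^2,$$
where $j$ ranges as in the statement. Only $e_{l+1}$ can have a nonzero second derivative:
$$\ddot e_{l+1}=-2uv^\top\big(h'(z_l)\odot\Delta z_l\big)-V\big(h''(z_l)\odot\Delta z_l\odot\Delta z_l\big).$$
Because layer $l$ is quiet,
$$\langle\Lambda_{l+1},\ddot e_{l+1}\rangle=-2s\|y\|\sum_{i,k}h'\big((z_l)_{ik}\big)v_i^2\bar y_k^2+O(s^2)\le-s\|y\|+O(s^2).$$

Let $E$ be the expression in parentheses in the lemma. Since $p\le\rho$ and $\nabla^2\mathcal F\succeq-\delta I$, there is $Q\lesssim1$ such that
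$$s\|y\|\le Q\rho(E+s^2)\qquad\text{for all }s\ge0.$$
Taking $s=\sqrt E$ proves the lemma. ∎

## Appendix D. Proofs of Theorems 1 and 2

Put $\sigma_0=\rho^{-2/(p-1)}$. Let $P_l$ be the orthogonal projector onto the eigenspaces of $W_{l+1}W_{l+1}^\top$ with eigenvalues below $\sigma_0^2$. Then
$$m_{l+1}\le\sigma_0^{-1}\|g_l\|+\|P_l\Lambda_{l+1}\|.\tag{8}$$

**Proof of Theorem 1.** The bound on $\nabla J$ follows from Lemma 1(c) for large $C_0$.

Since $n_{l+1}\le n_l$, the matrix $W_{l+1}$ has singular triples $(\sigma,u,v)$ whose vectors $u$ form an orthonormal basis of $\mathbb R^{n_{l+1}}$. If layer $l$ is quiet, Lemmas 2 and 3 give
$$\|\Lambda_{l+1}^\top u\|\lesssim\rho\sigma^{p-1}+\rho^{3/2}\kappa m_l^3+\rho^{-1}.$$
If it is not quiet, the same bound holds, because its right side is $\gtrsim1$ by Lemma 1(b). Summing over the triples with $\sigma<\sigma_0$, and using $\rho\sigma_0^{p-1}=\rho^{-1}$, gives
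$$\|P_l\Lambda_{l+1}\|\lesssim\rho^{3/2}\kappa m_l^3+\rho^{-1}.\tag{9}$$

Suppose that $\|\Gamma_j\|<\rho^{-1}$ for some $j$. By (8), (9) and Lemma 1, there is $Q$ with $1\le Q\lesssim1$ such that $m_j\le Q/\rho$ and
$$m_{l+1}\le\sigma_0^{-1}\big(m_l+Q\rho^{3/2}m_l^3+Q/\rho\big)\qquad(l<L).\tag{10}$$
Put $\beta=(1+1/L)/\sigma_0$. Since $p-1\ge16L$, we have $\beta^L\le3\rho^{1/8}$. We claim that
$$m_l\le(l-j+1)\beta^{l-j}Q/\rho\qquad(j\le l\le L).\tag{11}$$
This holds for $l=j$. If it holds for $l$, then $m_l\le3LQ\rho^{-7/8}$. For large $C_0$, it follows that
$$Q\rho^{3/2}m_l^2\le9L^2Q^3\rho^{-1/4}\le1/L.$$
Then (10) gives $m_{l+1}\le\beta(m_l+Q/\rho)$, which proves (11) for $l+1$.

By (11) and Lemma 1(c), $\|\Gamma_L\|\lesssim\rho^{-7/8}$. For large $C_0$, this implies $\|\Gamma_L\|\le\rho^{-3/4}$. ∎

**Proof of Theorem 2.** Since $2pK^2\le\rho^2$ and $p\ge17L\ln\rho$,
$$\gamma^L\le e^{1/17}<1.07,\qquad\sigma_0^{-L}\le e^{1/8}<1.14.$$
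The first inequality gives the upper bound on $\|\Gamma_l\|$.

Let layer $l<L$ be quiet and put $V=W_{l+1}$. The width condition provides a unit vector $v$ with $a_j^\top v=0$ for all $j$ in the sum of Lemma 3. By (1), $\lambda\|V(V^\top V)^{p-1}v\|\le\delta$. Jensen's inequality gives
$$v^\top(V^\top V)^{p-1}v\le(\delta/\lambda)^{(2p-2)/(2p-1)}\lesssim\rho^{-4}.$$
Apply Lemma 3 to an orthonormal eigenbasis of $VV^\top$ in the range of $P_l$. This yields
$$\|P_l\Lambda_{l+1}\|\lesssim\rho^{-1}.\tag{12}$$

Put $\theta=\lambda/\sqrt{\kappa L}$ and suppose first that $m_1\le\theta/2$. By (1) and Lemma 1(c),
$$\|z_l\|\le1.07\,m_1/\lambda+O(1/\rho).$$
For large $C_0$, this gives $\kappa\|z_l\|^2\le1/L$. All layers are then quiet, and $h'(z_l)\ge1-1/(2L)$ entrywise. By (2), (8) and (12),
$$m_{l+1}\le\sigma_0^{-1}\Big(1-\frac1{2L}\Big)^{-1}m_l+O(1/\rho).$$
Since $(1-1/(2L))^{-L}\le2$, we obtain $m_L\le2.28\,m_1+O(1/\rho)$.

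Whether or not $m_1\le\theta/2$, we therefore have
$$m_1\ge\min\{m_L,\theta\}/2.28-O(1/\rho).$$
Finally, $m_1\le1.07\,m_l+O(\delta)$ and $2.28\cdot1.07<3$. Lemma 1(c) replaces $m_l$ and $m_L$ by $\|\Gamma_l\|$ and $\|\Gamma_L\|$. The total error is at most $\rho^{-1/2}$ for large $C_0$. ∎

## Appendix E. Proof of Theorem 3

Put $\varepsilon=(\ln\rho)/p\ge1/\rho$. By (9), $P_l\Lambda_{l+1}=O(\varepsilon)$. The other eigenvalues of $W_{l+1}W_{l+1}^\top$ lie in $[\sigma_0^2,\gamma^2]$, and both endpoints are $1+O(\varepsilon)$. Together with Lemma 1(b), this gives
$$W_{l+1}g_l=\Lambda_{l+1}+O(\varepsilon),\qquad g_l=\Lambda_l+O(\varepsilon).$$
Let $\Pi=W_L\cdots W_2$ and $M=\Pi W_1$. Iterating over the layers yields
$$\Pi\Lambda_1=\Lambda_L+O(\varepsilon),\qquad\Pi^\top\Lambda_L=\Lambda_1+O(\varepsilon).$$
Since $\lambda W_1=\Lambda_1X^\top+O(\delta)$, it follows that
$$\lambda M=\Lambda_LX^\top+O(\varepsilon),\qquad W_1=\Pi^\top M+O(\varepsilon).\tag{13}$$

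By (3) and (4), $\hat z_L=MX+O(\kappa)$ and $f_W(u)=Mu+O(\kappa)$ for $\|u\|\le1$. Thus $\Lambda_L=-\nabla R(MX)+O(\varepsilon)$, and (13) gives $\nabla\Phi(M)=O(\varepsilon)$. We also have $\nabla\Phi(M)=O(1)$. As $\Phi$ is $\lambda$-strongly convex,
$$\|M-M^*\|\lesssim\varepsilon,\qquad\Phi(M)-\Phi(M^*)\lesssim\varepsilon.$$
This proves the claim about $f_W$.

By (13), $\|W_1\|^2=\|M\|^2+O(\varepsilon)$. Taking the inner product of (1) with $W_l$ shows that $\lambda\operatorname{tr}[(W_l^\top W_l)^p]\lesssim1$, so $\Omega_l(W_l)\lesssim1/p$ for $l\ge2$. Hence $J(W)\lesssim1$ and
$$J(W)\le\Phi(M^*)+O(\varepsilon).$$

Now take any $W'$ with $J(W')\le J(W)$. Then $\|W_1'\|\lesssim1$, and $\|W_l'\|_2^{2p}\le K^Cp$ for $l\ge2$. Every product of consecutive matrices among $W_2',\dots,W_L'$ has squared spectral norm at most $(K^Cp)^{L/p}$. This number is $\lesssim1$, and it is $1+O(\varepsilon)$ because $e^t\le1+te^t$.

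For $M'=W_L'\cdots W_1'$, the output is therefore $M'X+O(\kappa)$, and $\|M'\|^2\le\|W_1'\|^2+O(\varepsilon)$. Consequently,
$$J(W')\ge\Phi(M')-O(\varepsilon)\ge\Phi(M^*)-O(\varepsilon).\qquad∎$$

## Appendix F. Proof of Theorem 4

The accepted points remain in $\{\mathcal F\le K\}$. Each successful trial lowers the nonnegative function $\mathcal F$ by at least $\delta^{51}$. Since $D\le2K^3$, the number of sweeps is at most
$$(K\delta^{-51}+1)(D+1)T\le\delta^{-66}.$$
It remains to examine the returned point $x$. Note that $\delta\le1/100$.

**Smoothness.** On the ball of radius $\delta$ around $x$, the level bound and (4) give $\|W_1\|+\|z_l\|\lesssim1$, and $\|W_l\|_2^{2p}\le(\gamma+\delta)^{2p}\lesssim p$ for $l\ge2$. The first three derivatives of the regularizers are thus $O(p^3)$, and those of the penalty are $O(\rho)$. For large $C_0$, we have $\|\nabla\mathcal F\|\le1/\delta$ on this ball, and $\nabla\mathcal F$ and $\nabla^2\mathcal F$ are $(1/\delta)$-Lipschitz there.

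**One sweep.** Let $\|y-x\|\le\delta/2$. The sweep from $y$ moves by at most $2L\eta/\delta$, so it stays in the ball. The descent lemma, applied to each block, gives
$$\mathcal F(G(y))\le\mathcal F(y)-\frac{\|G(y)-y\|^2}{2\eta}.\tag{14}$$
Each block gradient is evaluated within distance $\|G(y)-y\|$ of $y$. Therefore
$$\|G(y)-y+\eta\nabla\mathcal F(y)\|\le\frac{\eta\sqrt{2L}}{\delta}\|G(y)-y\|\le\delta^8\|G(y)-y\|.\tag{15}$$
In particular, $\|G(y)-y\|$ lies between $\frac12\eta\|\nabla\mathcal F(y)\|$ and $2\eta\|\nabla\mathcal F(y)\|$.

**The gradient.** If $\|\nabla\mathcal F(x)\|>\delta^{20}$, the first sweep of trial $0$ lowers $\mathcal F$ by at least $\delta^{50}/8\ge\delta^{51}$. That trial failed, so $\|\nabla\mathcal F(x)\|\le\delta^{20}$.

**The Hessian.** Suppose that $\nabla^2\mathcal F(x)w=-\nu w$, with $\|w\|=1$ and $\nu>\delta$. Choose $i\ge1$ with $|\langle w,\omega_i\rangle|\ge D^{-1/2}\ge\delta$. Let $y_0,\dots,y_T$ be the iterates of trial $i$. Because the trial failed,
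$$\mathcal F(y_0)-\mathcal F(y_k)\le\delta^{30}+\delta^{19}/2+\delta^{51}\le\delta^{19}.$$
By (14), Cauchy–Schwarz and induction on $k$,
$$\|y_k-x\|\le\delta^{10}+\sqrt{2\eta T\delta^{19}}\le\delta^8\qquad(k\le T).\tag{16}$$
It follows that
$$\|\nabla\mathcal F(y_k)\|\le2\delta^7,\qquad\|\nabla\mathcal F(y_k)-\nabla^2\mathcal F(x)(y_k-x)\|\le\delta^{15}.$$
For $q_k=\langle w,y_k-x\rangle$, inequality (15) now gives
$$|q_{k+1}-(1+\eta\nu)q_k|\le5\eta\delta^{15}.$$
Since $|q_0|\ge\delta^{11}$, induction yields $|q_{k+1}|\ge(1+\eta\delta/2)|q_k|$. Hence $|q_T|\ge\delta^{11}e^{1/(4\delta)}>\delta^8$, contradicting (16). ∎

## Appendix G. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Consider the region where $\|W_l\|_2\le3/4$ for $l\ge2$ and $\|W_1\|\le\|W_1^0\|+1$. In this region,
$$\|\hat z_l\|\lesssim(3/4)^l,\qquad\|\Gamma_l\|\le(3/4)^{L-l}\|\Gamma_L\|,\qquad\|\Gamma_L\|\lesssim1.$$
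The loss gradient in every weight matrix is therefore $O((3/4)^L)$. The same holds for $\nabla\Omega_l$ when $l\ge2$, because $p\ge L$. The term $\nabla\Omega_1$ only contracts $W_1$. Leaving the region thus takes at least $K^{-C}(4/3)^L$ steps.

If $W_1^0=0$, then $J(W^0)=R(0)+O((3/4)^L)$. The ball of radius $1/4$ around $W^0$ lies in the region, where $J\ge R(0)-O((3/4)^L)$. ∎

**Proof of Proposition 2.** Let $U$ be the set of points $(W,z)$ with $\sum_{l\ge2}W_l^{2p}\le\rho^{-1/2}$. On $U$, we have $|W_l|\le1$ for $l\ge2$, and
$$\pi:=\prod_{l\ge2}|W_l|\le\rho^{-(L-1)/(4p)}\le\rho^{-5/4}.$$
Moreover, $|z_L|\le\pi|W_1|+\sum_l|e_l|$ and $R(z_L)\ge\frac12-|z_L|$. Minimizing the resulting quadratics in $|W_1|$ and $|e_l|$ gives
$$\mathcal F\ge\frac12-\frac{\pi^2}{2\lambda}-\frac{L}{2\rho}+\frac{\lambda}{2p}\sum_{l\ge2}W_l^{2p}.$$
On the boundary of $U$, the right side is at least
$$\frac12-\frac{L+1/\lambda}{2\rho}+\frac{\lambda}{2p\sqrt\rho}>\frac12=\mathcal F(0),$$
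because $\sqrt\rho>K^4\ge p(L+1/\lambda)/\lambda$.

The function $\mathcal F$ is coercive, so it attains its minimum over $U$ at an interior point. This point is a local minimizer with $\mathcal F\le1/2$. There $|W_1|\le\lambda^{-1/2}$, so $|\hat z_L|\le\pi\lambda^{-1/2}\le1/2$. Hence $1/2\le|\Gamma_L|\le3/2$ and $|\Gamma_1|\le\frac32\pi$. ∎
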